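# Dynamic Teams and Decentralized Stabilization with Substitutable Actions and Private Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asghari and Nayyar showed that LQG controllers with substitutable actions match the centralized cost without communicating. We ask what remains of this when each controller's measurements are erased independently and the others are not told. We first solve a dynamic team problem in which a member that is not erased sees the uncertainty and the actions of its precedents in a partial order. A linear strategy is optimal, and the team reduces the controllable part of the cost by a factor equal to the chain polynomial of the order, evaluated at the odds of reception. We then consider a linear plant with nondegenerate Gaussian process noise. Controller $i$ receives its measurement with probability $p_i$, and this measurement has finite relative degree $r_i$. We prove that, over all measurable strategies, the plant is mean-square stabilizable if and only if it is centrally stabilizable and $\rho(A)^2<\mu$. Here $\mu$ is the root of an explicit scalar equation in the $p_i$ and $r_i$. For $n$ identical controllers, $\mu$ is of order $n^{1/r}$, while the centralized threshold can grow exponentially in $n$.

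## I. Introduction

Decentralized control problems are hard in general [2], and most exact solutions rely on some form of nested information [3], [4]. Asghari and Nayyar [1] found a different source of tractability. Actions are *substitutable* if each controller can reproduce the effect of any other controller's action. The centralized LQG law then splits into one term per sensor. Each controller applies its own term, and decentralization costs nothing [1, Theorem 2].

This splitting requires every controller to know which sensors are reporting. Suppose that measurements are lost at random and that a loss is known only to the controller that suffers it. A controller that sees a disturbance is able to cancel it, but so is every other controller that saw it. If each acts fully they overshoot, and if each holds back the disturbance may survive. How unstable a plant can such a team stabilize?

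We answer this question for all plants with positive definite process noise covariance and sensors of finite relative degree, under independent Bernoulli erasures. Let $p_i=1-q_i$ be the reception probability of controller $i$, and let $r_i$ be the relative degree of its measurement. Let $\mu\ge\max_i 1/q_i$ solve

$$\sum_{i=1}^n\frac{p_i}{p_i+\mu^{r_i-1}(q_i\mu-1)}=1.\tag{1}$$

Decentralization adds exactly one condition to those needed for centralized mean-square stabilization, namely $\rho(A)^2<\mu$. For example, if every controller measures the full state, the centralized and decentralized conditions are

$$\rho(A)^2<\prod_i\Big(1+\frac{p_i}{q_i}\Big)\qquad\text{and}\qquad\rho(A)^2<1+\sum_i\frac{p_i}{q_i},$$

respectively. Necessity holds against all nonlinear strategies, and rests on the exact solution of a team problem. Sufficiency is proved with a strategy that signals through the plant.

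Critical erasure probabilities for a single estimator or controller have been studied extensively [5]–[7], including the case of two remote sensors [8]. The closest work we know with several controllers is [9]. It finds exact thresholds for local and remote controllers that obtain common information from lossy uplinks and perfect downlinks. Decentralized stabilization over erasure links is also studied in [10]. Our controllers have no links to one another and no common observations. Two controllers with additive inputs and no erasures are treated in [11], where signaling through the plant is also important. Our optimal team strategy uses the weights of Selberg's sieve [12], as explained in Section II-F.

### A. Notation

Subscripts index time and superscripts index members or controllers. We write $X_{1:t}$ for $(X_1,\dots,X_t)$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The transpose, pseudo-inverse and spectral radius of $A$ are $A^\intercal$, $A^\dagger$ and $\rho(A)$. The root mean square of the norm of a random vector or matrix is $\|\cdot\|_{L^2}$. For a probability $p_i\in(0,1)$ we put $q_i=1-p_i$ and call $o_i=p_i/q_i$ the *odds*. A *chain* in a partially ordered set is a totally ordered subset, possibly empty.

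## II. Dynamic Team with Private Erasures

### A. Team Model and Information Structure

The set of members $\mathcal M=\{1,\dots,n\}$ carries a strict partial order $\prec$, and members act in a sequence compatible with it. The precedents of member $i$ form the set $\mathcal P^i=\{j:j\prec i\}$. The uncertainty is $\Xi\sim\mathcal N(0,\Sigma)$. The reception indicators $\Gamma^i\in\{0,1\}$ satisfy $\mathbb P(\Gamma^i=1)=p_i\in(0,1)$. They are independent of one another and of $\Xi$.

Member $i$ chooses $U^i$ as a measurable function of

$$Z^i=\big(\Gamma^i,\ \Gamma^i\Xi,\ \Gamma^iU^{\mathcal P^i}\big).$$

Thus it either sees $\Xi$ and the actions of its precedents, or sees nothing. The cost is

$$\mathcal J=\mathbb E|M\Xi+NU|^2,\qquad NU=\sum_iN^iU^i.\tag{2}$$

### B. Substitutability Assumption

**Assumption 1.** The matrices $N^1,\dots,N^n$ have the same column space.

Let $\Pi$ be the orthogonal projector onto this space, so that $N^i(N^i)^\dagger=\Pi$ for every $i$.

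**Problem 1.** Under Assumption 1, find a team strategy that minimizes (2).

### C. Expansion of the Information Structure

**Problem 2.** Solve Problem 1 when member $i$ also observes $\Gamma^i\Gamma^j$ for every $j\in\mathcal P^i$.

Both problems are solved by one polynomial. Define

$$\Omega=\sum_{\text{chains }S}\ \prod_{v\in S}o_v,\qquad \psi(\Gamma)=\frac1\Omega\sum_{\text{chains }S}\ \prod_{v\in S}\frac{p_v-\Gamma^v}{q_v},\tag{3}$$

where the empty chain contributes $1$ to each sum. Adjoin a least element $0$ and a greatest element $\infty$ to $\mathcal M$. Let $\Omega(u,v)$ be the first sum in (3), restricted to members strictly between $u$ and $v$. For $v\in\mathcal M$ and $u\prec v$, put

$$\kappa_{uv}=\frac{\Omega(u,v)\,\Omega(v,\infty)}{q_v\,\Omega(u,\infty)}.$$

**Lemma 1.**

1. $\mathbb E\psi=\mathbb E\psi^2=1/\Omega$.
2. If $h$ depends only on the indicators of $v$ and of members comparable with $v$, then $\mathbb E[\psi\,\Gamma^vh]=0$.
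3. $\psi=1+\sum_v\psi^v$, where
$$\psi^v=-\Gamma^v\Big(\kappa_{0v}+\sum_{u\in\mathcal P^v}\kappa_{uv}\psi^u\Big).$$
In particular, $\psi^v$ vanishes when $\Gamma^v=0$ and depends only on the indicators of $v$ and its precedents.

*Proof.* The variables $\chi_v=(p_v-\Gamma^v)/q_v$ are independent, with mean $0$ and variance $o_v$. Their products over distinct sets are therefore orthogonal, which gives part 1.

For part 2, let $\mathcal A$ be the set of other members comparable with $v$. Condition on the indicators in $\mathcal A\cup\{v\}$. Every chain that leaves this set contributes zero. The remaining chains come in pairs $S$ and $S\cup\{v\}$ with $S\subseteq\mathcal A$. The conditional mean of $\psi$ thus has the factor $1+\chi_v$, which vanishes when $\Gamma^v=1$.

For part 3, substitute $\chi_v=o_v-\Gamma^v/q_v$ in (3) and expand. The constant term is $1$, and only monomials indexed by chains occur. To extend a chain $v_1\prec\dots\prec v_k$, one chooses a chain freely in each of its gaps. Hence the coefficient of $\prod_j(-\Gamma^{v_j})$ is

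$$\frac{\Omega(0,v_1)\,\Omega(v_1,v_2)\cdots\Omega(v_k,\infty)}{\Omega\,q_{v_1}\cdots q_{v_k}}=\kappa_{0v_1}\kappa_{v_1v_2}\cdots\kappa_{v_{k-1}v_k}.$$

Grouping the chains by their top element gives the recursion. ∎

### D. Main Results

**Theorem 1.** *Under Assumption 1, Problems 1 and 2 have the same optimal cost,*

$$\mathbb E|(I-\Pi)M\Xi|^2+\frac1\Omega\,\mathbb E|\Pi M\Xi|^2.\tag{4}$$

*It is achieved by the following strategies, which are linear in the received data:*

$$U^i=-\Gamma^i(N^i)^\dagger\Big(\kappa_{0i}M\Xi+\sum_{j\in\mathcal P^i}\kappa_{ji}N^jU^j\Big).\tag{5}$$

**Example 1.** Take three members with scalar actions, $M=N^i=\Sigma=1$ and $p_i=1/2$. Let $1\prec3$ be the only relation. Then $\Omega=5$, and the strategies

$$U^1=-\tfrac45\Gamma^1\Xi,\qquad U^2=-\tfrac25\Gamma^2\Xi,\qquad U^3=-\Gamma^3\big(\tfrac45\Xi+U^1\big)$$

achieve the optimal cost $1/5$. The optimal cost is $1/4$ with no relations and $1/8$ with a total order.

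### E. Proof of Theorem 1

Put $T=\Pi M\Xi$. Then $|M\Xi+NU|^2=|(I-\Pi)M\Xi|^2+|T+NU|^2$.

Under (5), induction along the order gives $N^iU^i=\psi^iT$. So $T+NU=\psi T$, and Lemma 1 shows that the cost is (4).

Now consider any strategy in Problem 2. By induction and transitivity, $U^i=c^i+\Gamma^ih^i(\Xi,\Gamma^{\mathcal P^i})$ for some constant $c^i$ and function $h^i$. With $c=\sum_iN^ic^i$, Lemma 1 gives

$$\mathbb E[\psi\,(T+NU)\mid\Xi]=(T+c)/\Omega.$$

The Cauchy–Schwarz inequality yields $\mathbb E[|T+NU|^2\mid\Xi]\ge|T+c|^2/\Omega$. Since $\mathbb ET=0$, the cost is at least (4). ∎

### F. Discussion

Selberg's sieve minimizes the mean square of a polynomial with constant term $1$ whose monomials lie in a family closed under taking subsets. The minimum is the reciprocal of a sum of products of odds [12], [13]. Our $\psi$ is Selberg's minimizer for the family of chains.

The members in Problem 2 can form many more monomials than these, because two precedents of a member need not be comparable. Part 2 of Lemma 1 shows that the extra monomials are useless. It shows more: member $v$ would gain nothing from knowing the indicators of its *successors*. This is what allows us to treat controllers that keep acting on old measurements.

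## III. Substitutability in Decentralized Control with Private Erasures

### A. System Model and Information Structure

There are $n$ controllers. The state $X_t\in\mathbb R^d$ and the measurements obey

$$X_{t+1}=AX_t+\sum_{i=1}^nB^iU^i_t+W_t,\qquad Y^i_t=\Gamma^i_t\,(C^iX_t+V^i_t).$$

Write $B=[B^1\ \cdots\ B^n]$, and let $U_t,Y_t,V_t,\Gamma_t$ collect the variables of all controllers. The vectors $X_1$, $W_t$ and $V_t$, $t\ge1$, are independent, Gaussian and centered, with covariances $\Sigma_x$, $\Sigma_w$ and $\Sigma_v$. We assume that $\Sigma_w$ is positive definite. The other two covariances may be singular.

The indicators $\Gamma^i_t$ are independent over $i$ and $t$, and independent of the Gaussian variables. They satisfy $\mathbb P(\Gamma^i_t=1)=p_i\in(0,1)$. Controller $i$ chooses $U^i_t$ as a measurable function of

$$I^i_t=\{\Gamma^i_{1:t},\ Y^i_{1:t},\ U^i_{1:t-1}\}.$$

A strategy is *stabilizing* if $\sup_t\mathbb E(|X_t|^2+|U_t|^2)<\infty$.

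**Problem 3.** Decide whether a stabilizing strategy exists.

### B. Substitutability Assumption

**Assumption 2.** The matrices $B^1,\dots,B^n$ have the same column space.

This is the part of [1, Assumption 3] that concerns the dynamics. With $\Lambda^i=(B^i)^\dagger B$, it gives $B^i\Lambda^iu=Bu$ for every $u$.

**Assumption 3.** For each $i$, the relative degree $r_i=\min\{k\ge1:C^iA^{k-1}B\ne0\}$ is finite.

This excludes only sensors that no action can influence. A controller need not observe any unstable mode.

### C. A Centralized Problem

**Problem 4.** Solve Problem 3 when every controller knows $\{\Gamma_{1:t},Y_{1:t},U_{1:t-1}\}$.

Let $O_k$ be the matrix with row blocks $\Gamma^i_tC^iA^{t-1}$, for $1\le i\le n$ and $1\le t\le k$. Let $P_k=I-O_k^\dagger O_k$ be the orthogonal projector onto its kernel, with $P_0=I$. Define

$$\varepsilon_k=\mathbb E\|A^kP_k\|^2.$$

This number measures the growth of the part of the state that no controller has seen. The next lemma is of a standard kind; see [5]–[7] for explicit centralized thresholds.

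**Lemma 2.** If Problem 4 has a stabilizing strategy, then $(A,B)$ is stabilizable and $\varepsilon_k<1$ for some $k\ge1$. The latter condition implies $\varepsilon_k\le c\theta^k$ for all $k$, with some $c<\infty$ and $\theta<1$.

*Proof.* See Appendix A. ∎

### D. Main Results

On $[\max_i1/q_i,\infty)$, the left side of (1) is continuous and strictly decreasing in $\mu$. It starts at a value of at least $1$ and tends to $0$. So (1) has exactly one root $\mu$ in this interval, and $\mu>1$.

Regard each pair $(i,t)$ as a team member with reception probability $p_i$. Order the members by

$$(j,s)\prec(i,t)\iff (j=i\text{ and }s<t)\ \text{ or }\ (j\ne i\text{ and }s\le t-r_i).\tag{6}$$

This relation is transitive. Indeed, let $(j,s)\prec(i,t)\prec(k,u)$. If $k\neq i$, then $s<t\le u-r_k$. If $k=i$, the condition (6) for $t$ implies the same condition for $u>t$.

Let $\Omega_k$ be the chain sum (3) over $k$ consecutive time instants, with $\Omega_0=1$. It is the partition function of a one-dimensional lattice gas of Widom–Rowlinson type [15], in which particles of different species must keep apart.

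**Lemma 3.** There are constants $c_1,c_2>0$ such that $c_1\mu^k\le\Omega_k\le c_2\mu^k$ for all $k\ge0$.

*Proof.* See Appendix B. ∎

**Theorem 2.** *For the model of Section III-A under Assumptions 2 and 3, the following are equivalent.*

*(a) Problem 3 has a stabilizing strategy.*

*(b) Problem 4 has a stabilizing strategy, and $\rho(A)^2<\mu$.*

*(c) The pair $(A,B)$ is stabilizable, $\varepsilon_k<1$ for some $k\ge1$, and $\rho(A)^2<\mu$.*

*Moreover, every strategy in Problem 3 satisfies, for all $T\ge 1$,*

$$\mathbb E|X_{T+1}|^2\ \ge\ \sum_{k=0}^{T-1}\frac{\operatorname{tr}\big(A^k\Sigma_w(A^k)^\intercal\big)}{\Omega_k}.\tag{7}$$

The next result identifies the information whose absence causes the extra condition.

**Corollary 1.** Let Assumptions 2 and 3 hold.

1. Suppose that whenever $\Gamma^i_t=1$, controller $i$ also receives $I^1_{t-r_i},\dots,I^n_{t-r_i}$. Then Theorem 2 holds unchanged.
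2. Suppose instead that, for some fixed $D\ge0$, every controller is reliably told $\Gamma_{1:t-D}$ at time $t$. Then a stabilizing strategy exists if and only if Problem 4 has one. This happens exactly when the first two conditions in (c) hold.

So unlimited data of age $r_i$, attached to the lossy measurements, does not improve the threshold. One reliable bit per controller per step, with any fixed delay, restores the centralized threshold.

**Example 2.** Suppose every $C^i$ has full column rank and $B\neq 0$. Then $r_i=1$, $\mu=1+\sum_io_i$ and $\Omega_k=\mu^k$. Also $\varepsilon_k=\|A^k\|^2\prod_iq_i^k$. For stabilizable $(A,B)$, this gives the two conditions displayed in Section I.

Suppose further that $C^i=I$, $V_t=0$, $X_1=0$, and that each $B^i$ has full row rank. The memoryless strategy

$$U^i_t=-\frac{(B^i)^\dagger AY^i_t}{q_i\mu}$$

gives $X_{t+1}=\psi(\Gamma_t)AX_t+W_t$, where $\psi$ is the polynomial (3) for $n$ unrelated members. It therefore achieves equality in (7) for every $T$. The stability condition of this particular closed loop is the classical one for multiplicative noise [14]. Theorem 2 shows that memory and signaling cannot improve on it.

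**Example 3.** If $p_i=p$ and $r_i=r$ for all $i$, then (1) becomes $\mu^{r-1}(q\mu-1)=(n-1)p$. Hence $\mu\sim(np/q)^{1/r}$ as $n\to\infty$.

Consider a scalar mode with gain $a$, driven by the sum of the actions through $r-1$ delay states. Let every controller measure this mode. Any reception at a time in $[r,k]$ makes $A^kP_k=0$, so

$$a^{2k}q^{nk}\le\varepsilon_k\le\|A^k\|^2q^{n(k-r+1)}\qquad(k\ge r).$$

The centralized condition is thus $a^2q^n<1$, whatever the delay. Since $\mu\le q^{-n}$, the decentralized condition is

$$a^{2(r-1)}(qa^2-1)<(n-1)p.$$

For $a=4$ and $p=1/2$, the least number of controllers needed is as follows.

| | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| Centralized | 5 | 5 | 5 |
| Decentralized | 16 | 226 | 3586 |

### E. Proof of Theorem 2

We begin with the lower bound.

**Claim 1.** Inequality (7) holds in Problem 3, and also under the information structure of Corollary 1, part 1.

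*Proof.* See Appendix C. ∎

By Lemma 3, the $k$th term of (7) is at least $\lambda_{\min}(\Sigma_w)\rho(A)^{2k}/(c_2\mu^k)$. So (a) implies $\rho(A)^2<\mu$. Every decentralized strategy is also a centralized one, so (a) implies (b). Lemma 2 shows that (b) implies (c).

Now assume (c). We divide time into blocks of $L+d$ steps and use no data from earlier blocks. During the first $L$ steps, the controllers send their data to one another through the plant. During the last $d$ steps, they cancel the state, sharing the work according to Lemma 1.

We number the times in a block from $1$. Let $x$ be the state at time $1$ and $x^+$ the state at time $L+d+1$. The matrices $O_t$ and $P_t$ refer to the indicators of the block. Besides $L$, the strategy has a precision $\delta\in(0,1)$ and a base $R$.

By Assumption 3, we can choose a vector $b$ with $C^iA^{r_i-1}Bb\ne0$ for all $i$, since finitely many proper subspaces do not cover a real vector space. Choose row vectors $\ell^i$ with $\ell^iC^iA^{r_i-1}Bb=1$.

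Call a reception $(i,t)$ *clean* if $\ell^iC^iA^{t-1}$ lies in the span of the rows $\ell^iC^iA^{s-1}$ with $s<t$ and $\Gamma^i_s=1$. Let $\tilde\Gamma^i_t$ be the indicator of a clean reception. It is a function of $\Gamma^i_{1:t}$. Every reception that is not clean enlarges the span, so each controller has at most $d$ of them in a block.

**Procedure 1.**

*Step 1 (sending).* At time $s\le L$, controller $j$ forms the vector $z^j_s$ of its measurements $Y^j_{1:s}$, padded with zeros to a fixed length. Let $e\ge0$ be the least integer with $|z^j_s|\le2^e$. From a fixed finite $\delta$-net of the unit ball, the controller picks a point $w$ with $|z^j_s-2^ew|\le\delta2^e$.

Label the finitely many pairs $(\Gamma^j_{1:s},w)$ by $f\in\{0,\dots,H-1\}$. The message is the integer $m^j_s=He+f$, with binary digits $m^j_s[k]$. Unused labels are read as some fixed pair. The action is

$$U^j_s=\Lambda^jb\,\sigma^j_s,\qquad \sigma^j_s=Q^s\sum_{k\ge0}m^j_s[k]\,R^{nk+j},\tag{8}$$

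where $Q$ is fixed in Step 2.

*Step 2 (decoding).* Consider a clean reception $(i,\tau)$ with $s_0=\tau-r_i\ge1$. Controller $i$ subtracts from $\ell^iY^i_\tau$ a linear combination of its earlier values $\ell^iY^i_s$, chosen by a fixed rule so that $x$ cancels. The result is

$$\sum_{s\le s_0}h_s\sum_j\sigma^j_s+\nu,\qquad h_{s_0}=1,\tag{9}$$

where $\nu$ is a linear combination of the noises of the block. All coefficients are determined by $i$, $\tau$ and $\Gamma^i_{1:\tau}$, so there are finitely many cases. Fix $Q>1$ such that $\sum_{s<s_0}|h_s|Q^s<Q^{s_0}/2$ in every case.

By (8), the first term of (9) equals $\sum_{l\ge1}y_lR^l$, where

$$y_{nk+j}=\sum_{s\le s_0}h_sQ^sm^j_s[k].$$

Each $y_l$ lies in the finite set $\mathcal D=\{\sum_sh_sQ^s\beta_s:\beta_s\in\{0,1\}\}$. Moreover, $m^j_{s_0}[k]=1$ exactly when $y_{nk+j}>Q^{s_0}/2$. The controller finds the finite expansion in base $R$ with digits in $\mathcal D$ that is nearest to (9), taking the smaller in a tie. From its digits it reads estimates of $m^1_{s_0},\dots,m^n_{s_0}$.

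*Step 3 (correction).* Put $r=\max_ir_i$. For $1\le t\le L$, let

$$\Delta_t=P_{t-1}-P_t=O_t^\dagger O_t-O_{t-1}^\dagger O_{t-1}.$$

Thus $\Delta_tx$ is the part of $x$ first revealed at time $t$. Let $\psi_t=1+\sum_v\psi_t^v$ be the polynomial of Lemma 1 for the members with times in $[t+r,L]$. If there are none, $\psi_t=1$. The ideal share of controller $i$ is

$$F^i=\sum_{\tau=1}^L\ \sum_{t=1}^{\tau-r}\psi_t^{(i,\tau)}(\tilde\Gamma)\,\Delta_tx.\tag{10}$$

The inner sum vanishes unless $(i,\tau)$ is clean. In that case it is a linear function of the vectors $\Gamma^j_sC^jA^{s-1}x$ with $s\le\tau-r_i$. By Lemma 1 and (6), its coefficients are determined by $\Gamma^i_{1:\tau}$ and the other controllers' indicators up to time $\tau-r_i$. Controller $i$ evaluates this function using its own indicators, together with the indicators and approximate measurements decoded at time $\tau$. Summing over $\tau$ gives an estimate $\hat F^i$.

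Let $\Pi_u$ be the spectral projector of $A$ for the eigenvalues of modulus at least $1$. Since $(A,B)$ is stabilizable, there are matrices $G_k$ with $\sum_{k=1}^dA^{d-k}BG_k=\Pi_u$. At time $L+k$, controller $i$ applies $\Lambda^iG_kA^{L+d}\hat F^i$. These actions add $\Pi_uA^{L+d}\hat F^i$ to $x^+$. This completes Procedure 1.

Since $I=P_L+\sum_t\Delta_t$, equation (10) gives

$$x+\sum_iF^i=\Big(P_L+\sum_t\psi_t(\tilde\Gamma)\Delta_t\Big)x.$$

If we ignore the noise, the signals and the errors $\hat F^i-F^i$, then $x^+=\Phi x$, where

$$\Phi=(I-\Pi_u)A^{L+d}+\Pi_uA^{L+d}\Big(P_L+\sum_{t=1}^L\psi_t(\tilde\Gamma)\Delta_t\Big).\tag{11}$$

**Claim 2.** Under (c), $\|\Phi\|_{L^2}\to0$ as $L\to\infty$.

*Proof.* See Appendix D. ∎

Let $\omega$ be $1$ plus the sum of the norms of all $W_t$ and $V_t$ in the block.

**Claim 3.** For each $L$ there are constants $K$ and $R_0$, independent of $\delta$ and $R$, with the following property. For every $\delta\in(0,1)$ and $R\ge R_0$, there is a constant $K'$ such that

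$$|x^+-\Phi x|\le K\big(\delta+2^{K\omega}\mathbf 1_{\{\omega\ge R/K\}}\big)|x|+K'\omega2^{K\omega}.\tag{12}$$

Also, all states and actions in the block have norm at most $K'2^{K\omega}(|x|+\omega)$.

*Proof.* See Appendix E. ∎

The variable $\omega$ has all exponential moments. We choose the parameters in the following order:

1. $L$ such that $\|\Phi\|_{L^2}\le1/4$;
2. $\delta$ such that $K\delta\le1/8$;
3. $R\ge R_0$ such that $K\|2^{K\omega}\mathbf 1_{\{\omega\ge R/K\}}\|_{L^2}\le1/8$.

The state $x$ is independent of the noises and indicators of its block. Hence

$$\|x^+\|_{L^2}\le\tfrac12\|x\|_{L^2}+K'\|\omega2^{K\omega}\|_{L^2}.$$

The second moments at the starts of the blocks are therefore bounded. The last part of Claim 3 bounds them at all other times. This proves (a). ∎

*Proof of Corollary 1.* Part 1 follows from Claim 1 and Lemma 2, since Procedure 1 remains available.

In part 2, necessity follows from Lemma 2. For sufficiency, use blocks of length $L'=L+D+d$, with zero actions for the first $L+D$ steps. After these steps, every controller knows $O_L$. As in [1, Theorem 2], the estimate $O_L^\dagger Y_{1:L}$ is a sum of terms that each involve one controller's measurements. Each controller cancels its own term with the steering inputs of Step 3, with $L'$ in place of $L+d$. Then

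$$x^+=(I-\Pi_u)A^{L'}x+\Pi_uA^{L'}P_Lx+\text{a term bounded by a multiple of }\omega.$$

By Lemma 2, the random matrix multiplying $x$ has $L^2$ norm less than $1$ for large $L$. ∎

## IV. Concluding Remarks

Under private erasures, substitutable controllers must solve a coordination problem in addition to an estimation problem. We solved the coordination problem exactly as a dynamic team. For plants with nondegenerate process noise and sensors of finite relative degree, we showed that it adds the single condition $\rho(A)^2<\mu$ to centralized stabilizability.

Theorem 2 does not give the optimal quadratic cost in general, and Procedure 1 is not designed to make that cost small. We also do not know whether strategies that are linear in the measurements always reach the threshold, as they do in the special case of Example 2.

## Appendix A: Proof of Lemma 2

Let $P'$ be the projector built from the indicators at times $k+1,\dots,k+l$, in the same way as $P_l$. It is independent of $P_k$ and has the law of $P_l$. The matrix $A^k$ maps the range of $P_{k+l}$ into the range of $P'$. Therefore

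$$A^{k+l}P_{k+l}=(A^lP')(A^kP_k)P_{k+l},$$

and so $\varepsilon_{k+l}\le\varepsilon_k\varepsilon_l$. This proves the second statement.

Suppose $(A,B)$ is not stabilizable. Then $A$ has a left eigenvector that annihilates $B$ and whose eigenvalue has modulus at least $1$. Since $\Sigma_w$ is positive definite, the corresponding component of $X_t$ has unbounded variance.

Finally, fix $T$ and condition on all indicators. Let $P^{(s)}$ be the projector built from times $s+1,\dots,T$, and put $\lambda=\lambda_{\min}(\Sigma_w)$. We may write

$$W_s=W_s'+\sqrt\lambda\,P^{(s)}W_s'',$$

where all the Gaussian vectors $W'_s,W''_s$ are independent and $W_s''$ is standard. By induction on time, no measurement or action up to time $T$ depends on the $W_s''$. Their contribution to $X_{T+1}$ is $\sqrt\lambda\sum_sA^{T-s}P^{(s)}W''_s$, and it is independent of the rest. Hence $\mathbb E|X_{T+1}|^2\ge\lambda\sum_{k<T}\varepsilon_k$. A stabilizing strategy thus forces $\varepsilon_k\to0$. ∎

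## Appendix B: Proof of Lemma 3

Let $a_{i,t}$ be the total weight of the chains with positive times and top element $(i,t)$. Then

$$a_{i,t}=o_i\Big(1+\sum_{(j,s)\prec(i,t),\ s\ge1}a_{j,s}\Big),\qquad\Omega_k=1+\sum_{t=1}^k\sum_ia_{i,t}.$$

Let $\beta_i>0$ be the $i$th term of (1), so that $\sum_i\beta_i=1$. The definition of $\beta_i$ rearranges to

$$(\mu-1)\beta_i=o_i\big(\beta_i+(1-\beta_i)\mu^{1-r_i}\big).$$

Summing geometric series, we find that $b_{i,t}=\beta_i\mu^t$ satisfies

$$b_{i,t}=o_i\sum_{(j,s)\prec(i,t),\ s\in\mathbb Z}b_{j,s}.$$

For $t\ge1$, the part of this sum with $s\le0$ lies between $c_-=\min_i\beta_i\,\mu/(\mu-1)$ and $c_+=\mu/(\mu-1)$. Induction on $t$ gives $c_-a_{i,t}\le b_{i,t}\le c_+a_{i,t}$. The lemma follows because $\sum_ib_{i,t}=\mu^t$ and $\mu>1$. ∎

## Appendix C: Proof of Claim 1

We may assume that $\mathbb E|X_{T+1}|^2<\infty$. Fix $s\in\{1,\dots,T\}$. Let $\phi_s$ be the polynomial (3) for the members with times in $[s+1,T]$.

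Let $\mathcal F_s$ be generated by all the Gaussian variables and by $\Gamma_{1:s}$. Given $\mathcal F_s$, the state $X_{T+1}$ is a function of the indicators in $[s+1,T]$. We have

$$X_{T+1}=A^{T-s}W_s+G+\sum_iJ^i,\qquad J^i=\sum_{t=s+1}^TA^{T-t}B^iU^i_t,$$

where $G$ is $\mathcal F_s$-measurable and does not depend on $W_s$.

Let $D^i_\tau=\Gamma^i_\tau\prod_{t=\tau+1}^T(1-\Gamma^i_t)$. This is the indicator that the last reception of controller $i$ occurs at time $\tau$. Let $J^i_0$ be the value of $J^i$ when controller $i$ has no reception in $[s+1,T]$. It is a function of that controller's information at time $s$, so it does not depend on $W_s$. Then

$$J^i=J^i_0+\sum_{\tau=s+1}^TD^i_\tau\,(J^i-J^i_0).$$

Suppose $D^i_\tau=1$. By the definition of $r_i$, the measurements received by controller $i$ involve only actions taken up to time $\tau-r_i$. They therefore depend on the other controllers' indicators only up to that time. The same is true of the additional data in Corollary 1, part 1.

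So, given $\mathcal F_s$, the term $D^i_\tau(J^i-J^i_0)$ is $\Gamma^i_\tau$ times a function of the indicators of members comparable with $(i,\tau)$. Lemma 1 gives

$$\mathbb E[\phi_sX_{T+1}\mid\mathcal F_s]=\frac{A^{T-s}W_s+G+\sum_iJ_0^i}{\Omega_{T-s}}.$$

The vector $G+\sum_iJ^i_0$ is square integrable by this identity, and it is independent of $W_s$. Hence

$$\mathbb E[\phi_sX_{T+1}W_s^\intercal]=A^{T-s}\Sigma_w/\Omega_{T-s}.$$

The coordinates of the vectors $\sqrt{\Omega_{T-s}}\,\phi_s\,\Sigma_w^{-1/2}W_s$, for $s=1,\dots,T$, form an orthonormal system. This holds because the $W_s$ are independent of one another and of the indicators, and $\mathbb E\phi_s^2=1/\Omega_{T-s}$. Bessel's inequality, applied to each coordinate of $X_{T+1}$, gives (7). ∎

## Appendix D: Proof of Claim 2

In this proof, $c$ denotes constants independent of $L$ and $t$. By (c) and Lemma 2, there is $\theta<1$ such that

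$$\varepsilon_k\le c\theta^k,\qquad\|A^k\|^2\le c(\theta\mu)^k\qquad\text{for all }k.$$

The first term of (11) tends to zero, and so does $\|A^LP_L\|_{L^2}=\sqrt{\varepsilon_L}$. It remains to bound the sum over $t$.

Condition on the indicators before time $t+r$. On the times in $[t+r,L]$, the pattern $\tilde\Gamma$ is then obtained from $\Gamma$ by changing at most $nd$ ones to zeros. Each pattern has at most $(nL+1)^{nd}$ preimages under this map. Each preimage has at most $\bar o^{\,nd}$ times the probability of its image, where $\bar o=\max(1,o_1,\dots,o_n)$. By Lemmas 1 and 3,

$$\mathbb E\big[\psi_t(\tilde\Gamma)^2\mid\Gamma_{1:t+r-1}\big]\le\big(\bar o(nL+1)\big)^{nd}\,\mathbb E\psi_t(\Gamma)^2\le cL^{nd}\mu^{-(L-t+1)}.$$

The matrix $\Delta_t$ is an orthogonal projector with $\Delta_t=P_{t-1}\Delta_t$. Hence

$$\|A^L\Delta_t\|\le\|A^{L-t+1}\|\,\|A^{t-1}P_{t-1}\|,$$

and the right side is determined by the conditioning. It follows that

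$$\mathbb E\|\psi_t(\tilde\Gamma)A^L\Delta_t\|^2\le cL^{nd}\theta^{L-t+1}\varepsilon_{t-1}\le cL^{nd}\theta^L.$$

The sum over $t$ therefore has $L^2$ norm at most $cL^{1+nd/2}\theta^{L/2}$, which tends to zero. ∎

## Appendix E: Proof of Claim 3

Constants $K\ge1$ depend only on the system and $L$. Constants $K'$ may also depend on $\delta$ and $R$. Both may increase from line to line.

*Size of the signals.* Let $\sigma_*$ and $z_*$ be the largest values of $|\sigma^j_s|$ and $|z^j_s|$ in the block. Both are finite, and the dynamics give

$$z_*\le K(|x|+\omega+\sigma_*).$$

Each exponent satisfies $2^e\le1+2z_*$, and each message is less than $H(e+1)$. By (8), for $R\ge2$,

$$|\sigma^j_s|\le2Q^LR^n(m^j_s)^{n\log_2R}.$$

So $\sigma_*$ is bounded by a polynomial in $\log(1+2z_*)$. In particular, $\sigma_*\le\delta z_*/(2K)+K'$. Combining this with the bound on $z_*$ gives

$$\sigma_*\le\delta|x|+K'\omega,\qquad z_*\le K|x|+K'\omega.\tag{13}$$

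*Decoding errors.* Let $\eta>0$ be the smallest gap between distinct elements in any of the finitely many sets $\mathcal D$. Let $\bar\eta$ be the largest diameter of these sets. Neither depends on $\delta$ or $R$. Take $R\ge R_0=1+2\bar\eta/\eta$, and note that $R_0\ge3$.

Two finite expansions whose highest differing digit is at position $l\ge1$ differ by at least

$$R^l\Big(\eta-\frac{\bar\eta}{R-1}\Big)\ge\frac{\eta R^l}2.$$

The expansions are thus uniformly separated, and a nearest one exists. It lies within $2|\nu|\le K\omega$ of the true one. If its highest wrong digit is at position $l$, then $R^l\le K\omega$. This has two consequences.

1. If $\omega<R/K$, every message in the block is decoded correctly.
2. In all cases, a decoded message differs from the true one by less than $2^l\le K\omega$. Its exponent exceeds the true exponent by at most $1+K\omega$. So the decoded measurement vector has norm at most $2^{K\omega}(1+2z_*)$.

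*Errors in the shares.* The coefficient matrices used in Step 3 come from a finite set that does not depend on $\delta$ or $R$. This holds whether or not the decoded indicators are correct.

When $\omega<R/K$, the coefficients are correct. The decoded measurements then differ from the vectors $\Gamma^j_sC^jA^{s-1}x$ by at most $K(\omega+\sigma_*)+\delta(1+2z_*)$. By (13),

$$|\hat F^i-F^i|\le K\delta|x|+K'\omega.$$

In all cases, the second consequence above and (13) give

$$|\hat F^i|+|F^i|\le2^{K\omega}(K|x|+K'\omega).\tag{14}$$

Finally,

$$|x^+-\Phi x|\le K\Big(\omega+\sigma_*+\sum_i|\hat F^i-F^i|\Big).$$

These bounds prove (12). The bound on the states and actions within the block follows from (13), (14) and the dynamics. ∎
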